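# Optimal semilocal error bounds for iterations with frozen Fréchet derivative satisfying a Hölder condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multistep iterations save work by using one derivative for many function values. We determine what each renewal of the derivative is worth when the derivative is Hölder continuous with exponent $q\in(0,1)$ and the starting point satisfies only the existence condition $K\beta\eta^q\le (q/(1+q))^q$. Suppose that a deterministic algorithm may use $N$ function values and $J\le N$ derivatives, the first derivative being taken at the starting point. In $C[0,1]$ we find the least possible worst-case error for every pair $(N,J)$, up to factors depending only on $q$. For fixed $J$ it has order $N^{-(1+q+\cdots+q^{J-1})}$. When $J$ exceeds a suitable multiple of $\log\log N$, it has order $(NJ^q)^{-1/(1-q)}$. The upper bound holds in every real Banach space at the price of a logarithmic factor in the number of function values. The lower bound already holds for finite systems in the maximum norm.

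**Keywords:** Nonlinear equations; Semilocal convergence; Banach space; Hölder condition; Frozen derivative; Optimal error bounds.

**Mathematics Subject Classification:** 65J15, 65H10, 65Y20.

## 1. Introduction

When an integral equation or a large nonlinear system is solved by a Newton-like iteration, much of the work goes into forming and inverting the derivative. The derivative is therefore often frozen for several steps. Near a regular solution, the order of convergence measures the effect of doing so. In the semilocal setting only data at the starting point are known, and most of the work may be spent before that order becomes visible. It is then natural to ask what accuracy a given number of function values and derivatives can guarantee.

Let $X$ and $Y$ be real Banach spaces and consider the equation
$$G(x)=0, \tag{1.1}$$
where $G:D\subseteq X\to Y$ is Fréchet differentiable on an open convex set $D$. Let $\Gamma_0=G'(x_0)^{-1}$ exist at $x_0\in D$. Throughout, $q\in(0,1)$ and the following conditions are assumed.

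(C1) $\|\Gamma_0\|\le\beta$.

(C2) $\|\Gamma_0G(x_0)\|\le\eta$.

(C3) $\|G'(x)-G'(y)\|\le K\|x-y\|^q$ for $x,y\in D$, where $K>0$.

(C4) $h:=K\beta\eta^q\le h_q:=\big(\frac q{1+q}\big)^q$ and $\overline B(x_0,\rho)\subset D$, where $\rho=(K\beta)^{-1/q}$.

Vertgeim [1] proved the existence of a solution by the modified Newton method, which never renews the derivative. The constant $h_q$ cannot be enlarged.

**Example 1.1.** Write $x_+=\max(x,0)$. The scalar function $G(x)=x-\eta-x_+^{1+q}/(1+q)$ satisfies (C1)–(C3) with $x_0=0$ and $K=\beta=1$. Its maximum is $q/(1+q)-\eta$. Hence it has a double zero if $h=h_q$ and no zero if $h>h_q$.

Newton's method, which renews the derivative at every step, was analysed under stronger restrictions on $h$ in [2, 3, 4]. The intermediate methods go back to Traub [5] and Shamanskii [6], and Brent [7] studied their local efficiency. Singh, Gupta, Martínez and Hueso [8] considered, under (C1)–(C3), the iteration
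$$y_n=x_n-\Gamma_nG(x_n),\quad z_n=y_n-5\Gamma_nG(y_n),\quad x_{n+1}=z_n-\tfrac15\Gamma_n[G(z_n)-16G(y_n)] \tag{1.2}$$
of [9], where $\Gamma_n=G'(x_n)^{-1}$. It uses three function values per derivative. For $q=1/2$ their criterion is $h<0.2234$, whereas $h_q\approx0.5774$. All these results concern particular iterations and do not say what the evaluations could achieve at best.

Lower bounds valid for all algorithms are known for other problem classes in Euclidean spaces. Jang and Ryu [10] showed that derivatives do not accelerate the computation of fixed points of contractions when the initial distance is unrestricted. Jiang and Yoon [11] treat higher-order methods for monotone inclusions. In optimization, frozen Hessians were studied by Doikov, Chayti and Jaggi [12]. The work closest to our question is that of Zhang, Chen, Liu and Zhang [13], who use a block chain construction to obtain nearly matching bounds for convex minimization with one Hessian per group of gradients.

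In this paper the question is answered under (C1)–(C4). For integers $1\le J\le N$, let $J_0$ be the least integer $j\ge1$ with $N^{q^j}\le4$, so that $J_0$ grows like $\log\log N/\log(1/q)$. Put
$$J_1=\min(J,J_0),\qquad J_2=J-J_1,\qquad e_J=\frac{1-q^J}{1-q}=1+q+\dots+q^{J-1},$$
and
$$\mathcal E(N,J)=N^{-e_J}\,(1+J_2)^{-q/(1-q)}. \tag{1.3}$$
We prove that in $C[0,1]$ the least worst-case error of a deterministic algorithm using $N$ values of $G$ and $J$ values of $G'$, the first at $x_0$, is comparable to $\rho\,\mathcal E(N,J)$. Thus the second derivative evaluation gains a factor $N^q$, the third gains $N^{q^2}$, and so on. After $J_0$ evaluations the gain becomes a power of $J$. In a general real Banach space the same error is attained with $N\lceil\log_2(12N)\rceil$ function values. These are worst-case statements: the hardest equation depends on the budget, and a fixed equation with $h<h_q$ can eventually be solved faster.

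Several ingredients are classical. Our general iteration takes inexact implicit Euler steps, as in semigroup theory [14] and pseudo-transient continuation [15]. Its invariant sets are modelled on [16]. The iteration for the maximum norm solves a linearized problem on a box, in the manner of Josephy [17]. The lower bound uses the resisting oracle of Nemirovski and Yudin [18] and a chain of hidden directions, as do [10, 13].

The main difficulty is that (C4) leaves no room in the Hölder constant, so the hard equations must have constant exactly one. We use the strict concavity of $t^q$ to create nearly singular coordinates well inside the ball. In these coordinates we place linear chains of decreasing size, each invisible to $G'$ until the preceding one has been passed.

The paper is organized as follows. Section 2 defines the iterations and establishes their recurrence relations and error bounds. Section 3 proves the matching lower bound. Conclusions are given in Section 4. Unnumbered constants $c,C>0$ depend only on $q$ and may change from line to line.

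## 2. Semilocal convergence

In this section we first study a scalar sequence. We then derive recurrence relations for two iterations and obtain their error bounds.

Put $F(x)=\rho^{-1}\Gamma_0G(x_0+\rho x)$ and $M(x)=x-F(x)$. On the closed unit ball,
$$F'(0)=I,\qquad \|F(0)\|\le h^{1/q}\le\frac q{1+q},\qquad \|F'(x)-F'(y)\|\le\|x-y\|^q. \tag{2.1}$$
In particular $\|M'(x)\|\le\|x\|^q$. Until Subsection 2.3 we work with $F$ and the starting point $0$.

### 2.1. Properties of the sequence $\{t_n\}$

For $t\in[0,1]$ let
$$\varphi(t)=\frac q{1+q}-t+\frac{t^{1+q}}{1+q}=\int_t^1(1-s^q)\,ds .$$
This function is convex and strictly decreasing. Since $q(1-s)\le1-s^q\le1-s$,
$$\tfrac q2(1-t)^2\le\varphi(t)\le\tfrac12(1-t)^2,\qquad |\varphi'(t)|\le 1-t. \tag{2.2}$$

A *schedule* is a finite list of positive integers $k_0,k_1,\dots$ with sum at most $N$. The $n$-th derivative will be used for $k_n$ substeps. Put $\theta=1/(3N)$ and $t_0=0$. Given $t_n<1$, let
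$$r_n=1-t_n,\qquad \lambda_n=4\min\big\{r_n^q,\ (k_nr_n^2)^{q/(1+q)}\big\}. \tag{2.3}$$
Set $t_{n,0}=t_n$. For $0\le i<k_n$ and $t=t_{n,i}$, let $t_{n,i+1}$ be the unique solution $\tau\in(t,1)$ of
$$\lambda_n(\tau-t)=(1+\theta)\varphi(\tau). \tag{2.4}$$
Finally set $t_{n+1}=t_{n,k_n}$.

**Lemma 2.1.** *Let $t=t_{n,i}$ and $\tau=t_{n,i+1}$ with $0\le i<k_n$, and let $v_n=1/r_n$. Then*

*(i) $\lambda_n\ge4r_n$, $\ \tau-t\le(1-t)^2/\lambda_n\le(1-t)/4$, and $\varphi(\tau)\ge\varphi(t)/2$;*

*(ii) $t-t_n+(1-t)^2/\lambda_n\le(\lambda_n/4)^{1/q}$;*

*(iii) $v_{n+1}\ge v_n+\frac q{11}\max\big\{k_nv_n^q,\ k_n^{1/(1+q)}v_n^{2q/(1+q)}\big\}$.*

*Proof.* We have $\lambda_n\ge4r_n\ge4(1-t)$, because $r_n\le1\le k_n$ and $2q/(1+q)<1$. By (2.4), $\tau-t\le2\varphi(t)/\lambda_n$. With (2.2) this gives the bounds on $\tau-t$, and also
$$\varphi(t)-\varphi(\tau)\le(1-t)(\tau-t)\le\varphi(t)/2 .$$
This proves (i).

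By (i), the left side of (ii) is at most $r_n$ and at most $k_nr_n^2/\lambda_n$. If the first term in (2.3) is the minimum, then $r_n=(\lambda_n/4)^{1/q}$. Otherwise $4k_nr_n^2/\lambda_n=(\lambda_n/4)^{1/q}$. This proves (ii).

By (2.2), (2.4) and (i),
$$\frac1{1-\tau}-\frac1{1-t}\ge\frac{q(1-\tau)}{2\lambda_n(1-t)}\ge\frac{3q}{8\lambda_n}.$$
Summing over the $k_n$ substeps gives (iii). $\square$

**Lemma 2.2.** *For $1\le J\le N$ there is a schedule of some length $n\le J$ such that $r_n\le C\,\mathcal E(N,J)$.*

*Proof.* The inequality $2^{J_0+1}\le N$ fails for only finitely many $N$. For these the empty schedule suffices. For all other $N$, take
$$k_n=\lfloor2^{n-J_1-1}N\rfloor\ge2^{n-J_1-2}N,\qquad 0\le n<J_1 .$$
The sum of these numbers is at most $N/2$. Iterating $v_{n+1}\ge\frac q{11}k_nv_n^q$ from $v_0=1$, we get
$$v_{J_1}\ge N^{e_{J_1}}\prod_{i\ge0}\Big(\frac q{11}\,2^{-i-3}\Big)^{q^i}\ge cN^{e_{J_1}} .$$
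This settles the case $J_2=0$.

If $J_2>0$, then $J_1=J_0$, so that $v_{J_1}\ge cN^{1/(1-q)}$. Let $p=\lceil J_2/2\rceil$, and note that $2p\le J\le N$. Append to the schedule $p$ entries equal to $k=\lfloor N/(2p)\rfloor\ge N/(4p)$. Put $\alpha=(1-q)/(1+q)$ and $b=\frac q{11}k^{1/(1+q)}$. For the appended steps, Lemma 2.1(iii) gives
$$v_{n+1}^\alpha\ge v_n^\alpha(1+bv_n^{-\alpha})^\alpha .$$
Here $bv_n^{-\alpha}\le C$, since $v_n^\alpha\ge cN^{1/(1+q)}$. Hence $v_{n+1}^\alpha\ge v_n^\alpha+cb$. At the end of the schedule,
$$v_n\ge c(pb)^{1/\alpha}\ge c(Np^q)^{1/(1-q)}\ge c/\mathcal E(N,J).\qquad\square$$

### 2.2. Recurrence relations

For $0\le s<t\le1$ write $\kappa(s,t)=(\varphi(s)-\varphi(t))/(t-s)>0$. The next lemma is the classical majorant argument and is included for completeness.

**Lemma 2.3.** *Let $\|x\|\le s$ and $\|y\|\le t$, where $0\le s<t\le1$. Then*
$$\|M(x)\|\le\|x\|+\varphi(\|x\|),\qquad \|M(y)-M(x)\|\le(1-\kappa(s,t))\|y-x\|. \tag{2.5}$$
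*The operator $F$ has exactly one zero $x^*$ in the closed unit ball, and*
$$\|x-x^*\|\le\frac{1-s}{\varphi(s)}\,\|F(x)\|. \tag{2.6}$$

*Proof.* Integrating $\|M'(z)\|\le\|z\|^q$ along the segments $[0,x]$ and $[x,y]$ gives (2.5).

Let $u_0=0$, $s_0=0$, $u_{j+1}=M(u_j)$ and $s_{j+1}=s_j+\varphi(s_j)$. Then $s_j$ increases to $1$. By induction, (2.5) gives $\|u_j\|\le s_j$ and $\|u_{j+1}-u_j\|\le\varphi(s_j)$. Hence $\{u_j\}$ converges to a zero of $F$ in the closed ball.

For any such zero, the second inequality of (2.5) with $y=x^*$ and $t=1$ gives (2.6). Taking $x=u_j$ in (2.6) proves uniqueness. $\square$

Both iterations start from $x_0=0$ and set $x_{n,0}=x_n$ and $x_{n+1}=x_{n,k_n}$. They differ in the passage from $y=x_{n,i}$ to $x_{n,i+1}$.

The *shifted iteration* is defined in any Banach space. With $m=\lceil\log_2(12N)\rceil$, it is given by
$$w_0=y,\qquad w_{j+1}=w_j-(F'(x_n)+\lambda_nI)^{-1}\big[F(w_j)+\lambda_n(w_j-y)\big],\qquad x_{n,i+1}=w_m. \tag{2.7}$$
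It uses $m$ function values per substep and inverts one operator per derivative.

The *truncated iteration* is defined when $X$ is $\mathbb R^d$ or $C[0,1]$ with the maximum norm. Let $\Pi_\ell$ denote pointwise truncation to $[-\ell,\ell]$. With $\ell=t_{n,i+1}-t_{n,i}$, it is given by
$$s=\Pi_\ell\big(s-F(y)-F'(x_n)s\big),\qquad x_{n,i+1}=y+s. \tag{2.8}$$
It uses one function value per substep. Solving for $s$ requires no further evaluations.

**Lemma 2.4.** *The iteration (2.7) is well defined. Let $y=x_{n,i}$ be reached after $l$ substeps in all, let $t=t_{n,i}$, and let $R_l=2(1+\theta)^l-1$. Then $1\le R_l\le2$ and*

*(I) $\|y\|\le t$,*

*(II) $\|F(y)\|\le R_l\,\varphi(t)$,*

*(III) $\|y-x_n\|\le2(t-t_n)$.*

*Proof.* Since $l\le N$, we have $R_l\le2\exp(1/3)-1<2$. The relations hold at the start. Assume them for $y$ and all earlier points. Write $\lambda=\lambda_n$, $\tau=t_{n,i+1}$, $R=R_l$ and
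$$\Phi(w)=F(w)+\lambda(w-y).$$

Since $\|M'(x_n)\|\le1$, the Banach lemma gives $\|(F'(x_n)+\lambda I)^{-1}\|\le1/\lambda$. Let $\mathcal B$ be the closed ball with centre $y$ and radius $4\varphi(t)/\lambda\le2(1-t)^2/\lambda$. By (I), (III) and Lemma 2.1, every $w\in\mathcal B$ satisfies $\|w\|<1$ and $\|w-x_n\|\le2(\lambda/4)^{1/q}$. Therefore $\|F'(w)-F'(x_n)\|\le\lambda/2$ on $\mathcal B$. From (2.7),
$$\Phi(w_{j+1})=F(w_{j+1})-F(w_j)-F'(x_n)(w_{j+1}-w_j).$$
Induction on $j$ now gives
$$w_j\in\mathcal B,\qquad\|\Phi(w_j)\|\le2^{1-j}\varphi(t),\qquad\|w_{j+1}-w_j\|\le2^{1-j}\varphi(t)/\lambda .$$
As $2^{-m}\le\theta/4$ and $\varphi(t)\le2\varphi(\tau)$, the point $w=w_m$ satisfies
$$\|\Phi(w)\|\le\theta\varphi(\tau). \tag{2.9}$$

Take norms in $(1+\lambda)w=M(w)+\lambda y+\Phi(w)$. By (2.5), (2.9) and (2.4),
$$\lambda(\|w\|-t)-\varphi(\|w\|)\le\theta\varphi(\tau)=\lambda(\tau-t)-\varphi(\tau).$$
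The function $s\mapsto\lambda(s-t)-\varphi(s)$ is strictly increasing on $[0,1]$. Hence $\|w\|\le\tau$, which is (I).

Let $\kappa=\kappa(t,\tau)$. By (2.5), (II), (2.9) and (2.4),
$$(\lambda+\kappa)\|w-y\|\le\|\Phi(w)-\Phi(y)\|\le R\big(\varphi(t)+\theta\varphi(\tau)\big)=R(\lambda+\kappa)(\tau-t).$$
Thus $\|w-y\|\le R(\tau-t)$, which gives (III). Finally,
$$\|F(w)\|\le\lambda\|w-y\|+\|\Phi(w)\|\le\big(R(1+\theta)+\theta\big)\varphi(\tau)=R_{l+1}\varphi(\tau).\qquad\square$$

**Lemma 2.5.** *The iteration (2.8) is well defined. With $y=x_{n,i}$ and $t=t_{n,i}$,*
$$\|y\|\le t,\qquad\|y-x_n\|\le t-t_n,\qquad\|y-x^*\|\le1-t .$$

*Proof.* The relations hold at the start. Assume them for $y$ and all earlier points. The map $s\mapsto\Pi_\ell(M'(x_n)s-F(y))$ is a contraction, since $\|M'(x_n)\|\le t_n^q<1$. Hence $s$ exists, is unique, and satisfies $\|s\|\le\ell$. The first two relations follow for $w=y+s$ and $\tau=t+\ell$.

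The point $w$ is the pointwise truncation of $u=M(y)+M'(x_n)s$ to $[y-\ell,y+\ell]$. Where $u>y+\ell$, we have $w-x^*\le u-x^*$ and $x^*-w\le1-\tau$. The case $u<y-\ell$ is symmetric, and elsewhere $w=u$. Therefore
$$\|w-x^*\|\le\max\{\|u-x^*\|,\,1-\tau\}. \tag{2.10}$$
By Lemma 2.1(i), (ii) and (2.4),
$$\|u-M(w)\|\le(\tau-t_n)^q\ell\le\lambda_n\ell/4\le\varphi(\tau).$$
Together with (2.5), this gives
$$\|u-x^*\|\le\Big(1-\frac{\varphi(\tau)}{1-\tau}\Big)\|w-x^*\|+\varphi(\tau).$$
If $\|w-x^*\|>1-\tau$, the right side is smaller than $\|w-x^*\|$, contrary to (2.10). $\square$

### 2.3. Convergence theorem

We now return to the original variables by the map $x\mapsto x_0+\rho x$.

**Theorem 2.1.** *Let (C1)–(C4) hold with $q\in(0,1)$. Then (1.1) has exactly one solution $x^*$ in $\overline B(x_0,\rho)$. Let $1\le J\le N$ and take the schedule of Lemma 2.2. The shifted iteration is well defined, remains in $B(x_0,\rho)$, and ends at a point $\widehat x$ with*
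$$\|\widehat x-x^*\|\le C\rho\,\mathcal E(N,J).$$
*It uses at most $J$ values of $G'$, the first at $x_0$, and at most $N\lceil\log_2(12N)\rceil$ values of $G$.*

*If $X$ is $\mathbb R^d$ or $C[0,1]$ with the maximum norm, the truncated iteration has the same properties and uses at most $N$ values of $G$. The constant $C$ depends only on $q$.*

*Proof.* Existence and uniqueness follow from Lemma 2.3. Let $n$ be the length of the schedule. By Lemma 2.4 and (2.6), the error of the shifted iteration is at most $2\rho r_n$. By Lemma 2.5, the error of the truncated iteration is at most $\rho r_n$. Now apply Lemma 2.2. The counts of evaluations follow from (2.7) and (2.8). $\square$

### 2.4. Example

**Example 2.1.** Consider in $C[0,1]$ the following Fredholm operator, of the type treated in [8]:
$$G(x)(s)=x(s)-1-\mu\int_0^1\frac s{s+u}\,x(u)|x(u)|^q\,du .$$
At $x_0=0$ we may take $\beta=\eta=1$ and $K=|\mu|(1+q)\log2$. For $q=1/2$, condition (C4) holds when $0<|\mu|\le0.555$. From the same starting point, the criterion of [8] requires $|\mu|<0.215$. Uniformly for $|\mu|\le0.555$ we may take $K=h_q$ and $\rho=3$. The truncated iteration then has error $O(N^{-1})$, $O(N^{-3/2})$ and $O(N^{-7/4})$ with one, two and three derivatives, respectively.

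## 3. Optimality analysis

In this section we show that the order of the error bound in Theorem 2.1 cannot be improved. An *$(N,J)$-algorithm* is a deterministic procedure which is given the constants of (C1)–(C3), the point $x_0$ and the operator $G'(x_0)$. It may ask for at most $N$ values $G(x)$ and at most $J-1$ further derivatives $G'(x)$, at arbitrary adaptively chosen points. It then returns a point $\widehat x$. A derivative query returns the whole operator, and all other computation is free.

Below, $\mathbb R^d$ carries the maximum norm, so that linear functionals carry the $\ell^1$ norm. All Hölder constants refer to the exponent $q$.

### 3.1. Perturbations which preserve the Hölder constant

Let $\omega(\xi)=\xi^q$ for $\xi\ge0$ and $\omega(\xi)=|\xi|^q/2$ for $\xi<0$, and let $\Omega(\xi)=\int_0^\xi\omega$. The function $\omega$ has Hölder constant $1$. For a functional $\ell$ and a coordinate $\nu$, put
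$$[\ell]_\nu=\ell_\nu+\sum_{k\ne\nu}|\ell_k| .$$
This expression is subadditive and is at most $\|\ell\|$. Let $c_1=\min\{2-2^q,\,1/2\}$.

**Lemma 3.1.** *Let $P:\mathbb R^d\to\mathbb R$ have a derivative with Hölder constant at most $c_1$. Suppose that*
$$x_\nu^q+[P'(x)-P'(x')]_\nu\le\|x-x'\|^q\qquad\text{whenever }x_\nu>0=x'_\nu. \tag{3.1}$$
*Then the derivative of $f(x)=\Omega(x_\nu)+P(x)$ has Hölder constant at most $1$.*

*Proof.* Take any $x\ne x'$. Write $\xi=x_\nu$, $\xi'=x'_\nu$, $\delta=\|x-x'\|$ and $\ell=P'(x)-P'(x')$. We may assume that $a=\omega(\xi)-\omega(\xi')\ge0$. If $a\le(1-c_1)\delta^q$, the triangle inequality suffices. So assume $a>(1-c_1)\delta^q$. Then $a>|\ell_\nu|$, and
$$\|f'(x)-f'(x')\|=a+[\ell]_\nu .$$

We have $\xi>0$, since otherwise $a\le\delta^q/2$. We also have $\xi'\le\delta$, since otherwise
$$a\le(\xi'+\delta)^q-(\xi')^q\le(2^q-1)\delta^q\le(1-c_1)\delta^q .$$
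Let $x''$ be $x'$ with its $\nu$-th coordinate replaced by $0$. Then $\|x-x''\|\le\delta+\xi'_+$. Applying (3.1) to $x$ and $x''$, we obtain
$$a+[\ell]_\nu\le(\delta+\xi'_+)^q-\omega(\xi')+c_1|\xi'|^q .$$
If $\xi'\le0$, this is at most $\delta^q$ because $c_1\le1/2$. If $0<\xi'\le\delta$, concavity gives $(\delta+\xi')^q-\delta^q\le(2^q-1)(\xi')^q$. The same bound then follows from $c_1\le2-2^q$. $\square$

The function $\Omega$ reaches slope $1$ only at $\xi=1$. The next two functions use an additional coordinate $t$ to produce slope $1$ at an interior value $\xi_0$. For $0<\Delta\le1/8$, put $\xi_0=1-\Delta$ and $\gamma=1-\xi_0^q\in[q\Delta,\Delta]$. Define
$$U(t,\xi)=\frac{(t-2\xi)_+^{1+q}-(t-3\xi)_+^{1+q}}{1+q},\qquad B(t,\xi)=\gamma\,(\xi-\xi_0)\Big(1-\frac{3\varrho}\Delta\Big)_+^2,$$
where $\varrho$ is the Euclidean distance from $(t,\xi)$ to $(1,\xi_0)$.

The Hölder constant of $U'$ is at most $3^{1+q}+4^{1+q}\le25$. Also
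$$B(t,\xi)=\gamma\Delta\,B_1\Big(\frac{t-1}\Delta,\frac{\xi-\xi_0}\Delta\Big)$$
for a fixed function $B_1$ with compact support and Lipschitz gradient. Hence the Hölder constant of $B'$ is $O(\Delta^{1-q})$.

Put $c_2=\min\{c_1/75,\,1-3^{-q}\}$. We fix $\Delta$, depending only on $q$, so small that $B'$ has Hölder constant at most $c_1/3$ and $2(2\Delta)^{1-q}\le c_2$.

**Lemma 3.2.** *The derivative of $P_0=c_2U+B$ has Hölder constant at most $2c_1/3$, and $P_0'(0,0)=0$. If $\xi>0$ and $\delta\ge\max\{\xi,|t-t'|\}$, then*
$$\xi^q+[P_0'(t,\xi)-P_0'(t',0)]_\xi\le\delta^q. \tag{3.2}$$

*Proof.* The first two assertions follow from the definitions. At $(t',0)$ we have $\partial_tP_0=0$ and $\partial_\xi P_0=c_2(t')_+^q\ge c_2(t-\delta)_+^q$. For $\xi>0$,
$$[U'(t,\xi)]_\xi=2(t-3\xi)_+^q-(t-2\xi)_+^q\le(t-3\xi)_+^q .$$
Hence the left side of (3.2) is at most
$$\xi^q+[B'(t,\xi)]_\xi+c_2\big((t-3\xi)_+^q-(t-\delta)_+^q\big). \tag{3.3}$$

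Suppose first that $\varrho\ge\Delta/3$, so that $B'=0$. If $\delta\le3\xi$, then (3.3) is at most $\xi^q\le\delta^q$. Otherwise it is at most $(3^{-q}+c_2)\delta^q\le\delta^q$.

Suppose next that $u=3\varrho/\Delta<1$, and put $y=\xi-\xi_0$. Differentiating $B$ and using $|y||1-t|-y^2\le\varrho^2/4$, we get
$$[B']_\xi\le\gamma(1-u)^2+\tfrac12\gamma u(1-u)\le\gamma(1-u)\le\gamma-3q\varrho .$$
The derivative of $s^q$ is at most $2q$ for $s\ge1/2$. Therefore
$$t^q-\xi^q\ge\gamma-2q(|1-t|+|y|)\ge\gamma-3q\varrho\ge[B']_\xi .$$
Since $t<3\xi$ here, (3.3) is at most $t^q-c_2(t-\delta)_+^q$. This proves (3.2) if $\delta\ge t$. If $\delta<t$, then $t-\delta\le t-\xi\le2\Delta$, and so
$$t^q-\delta^q\le2(t-\delta)\le c_2(t-\delta)^q.\qquad\square$$

We also need a gate which passes a signal $u$ only when a second variable $z$ is large enough.

**Lemma 3.3.** *For $w>0$ there is a $C^1$ function $\Psi_w:\mathbb R^2\to[-1/4,1/4]$ such that*

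*(i) $\|\Psi_w'\|\le1$, and $\Psi_w'$ is Lipschitz with constant $2/w$;*

*(ii) $\Psi_w(u,z)$ is odd and nondecreasing in $u$, and vanishes for $|z|\le w$;*

*(iii) $\Psi_w(u,z)=u$ if $|u|+4w\le|z|\le1/4$.*

*Proof.* Let $\Psi(u,z)$ be $u$ truncated to the interval with centre $0$ and radius $\min\{(|z|-2w)_+,1/4\}$. This function is $1$-Lipschitz in the maximum norm. Let $\Psi_w(u,z)$ be its average over the square $(u,z)+[-w,w]^2$.

Properties (ii) and (iii) follow directly. Moreover, $\Psi_w'$ is the average of $\Psi'$ over the same square. Two such squares whose centres are at distance $\delta$ have a symmetric difference of area at most $8w\delta$. This gives (i). $\square$

### 3.2. Construction of the test equations

Fix $1\le J\le N$. The unknowns are arranged in levels, and the levels are grouped into $S=J_1+2J_2$ stages. Stage $p$, $0\le p<S$, has $L_p$ levels and a parameter $a_p$, given by
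$$(L_p,a_p)=(N+1,\ 1)\quad\text{for }p<J_1,\qquad (L_p,a_p)=(\lceil N/J_2\rceil,\ J_2)\quad\text{for }p\ge J_1 .$$
With $i_p=L_0+\dots+L_{p-1}$, stage $p$ consists of the levels $i_p<i\le i_{p+1}$. The last level is $T=i_S$.

For $\epsilon\in[0,\Delta]$ and $|y|\le\Delta$ put
$$\Theta(y)=y-\Omega(\xi_0+y)+\Omega(\xi_0)-B(1-\epsilon,\xi_0+y).$$
Then $\Theta(0)=0$ and $\Theta'(y)=1-(\xi_0+y)^q-\partial_\xi B(1-\epsilon,\xi_0+y)$. This derivative is nonnegative, because the proof of Lemma 3.2 gave $\partial_\xi B\le t^q-\xi^q$ for $\varrho<\Delta/3$. It is Lipschitz in $(\epsilon,y)$, and it vanishes at $(0,0)$ by the choice of $\gamma$. Hence there is $C_1>0$, depending only on $q$, such that
$$y\,\Theta(y)\ge0,\qquad|\Theta(y)|\le C_1|y|(|y|+\epsilon). \tag{3.4}$$

Let $c_3=\min\{c_1/54,\,\varphi(\xi_0)/2\}$ and $V_0=1/\Delta$. Define
$$w_p=\frac1{8a_pV_p},\qquad\Lambda_p=c_3w_p^q,\qquad V_{p+1}=\Big(1+\frac1{a_p}\Big)V_p+\frac{2C_1L_p}{\Lambda_p}. \tag{3.5}$$

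**Lemma 3.4.** *We have $2/\Delta\le V_S\le C/\mathcal E(N,J)$.*

*Proof.* The sequence $\{V_p\}$ increases and $V_1\ge2V_0$, which gives the lower bound. The last term of (3.5) equals $C_2L_p(a_pV_p)^q$, where $C_2$ depends only on $q$. For $p<J_1$, the numbers $W_p=V_pN^{-e_p}$ satisfy
$$W_{p+1}\le2N^{-q^p}W_p+2C_2W_p^q,$$
because $e_{p+1}=1+qe_p=e_p+q^p$. Thus $W_1\le C$. For $1\le p<J_1$ we have $N^{q^p}>4$, so the first coefficient is less than $1/2$. By induction,
$$W_{J_1}\le\max\{W_1,(4C_2)^{1/(1-q)}\},$$
and hence $V_{J_1}\le CN^{e_{J_1}}$. This settles the case $J_2=0$.

If $J_2>0$, the remaining stages have at most $4N$ levels in all, and $(1+1/J_2)^{2J_2}\le8$. Therefore
$$V_S\le8\big(V_{J_1}+4C_2NJ_2^qV_S^q\big).$$
It follows that $V_S\le\max\{16V_{J_1},\,(64C_2NJ_2^q)^{1/(1-q)}\}$. Since $J>J_0$, we have $N^{1/(1-q)}\le CN^{e_J}$, and the assertion follows. $\square$

Each level has $n=N+J+1$ coordinates. A point of $\mathbb R^d$, with $d=1+nT\le19N^2J_0$, is written $x=(t,x^1,\dots,x^T)$, where $x^i\in\mathbb R^n$.

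Let $\pi^1,\dots,\pi^T\in\mathbb R^n$ be any vectors of $\ell^1$ norm one. Let $\sigma_{ij}\in\{-1,1\}$ be the sign of $\pi^i_j$, taken as $1$ when $\pi^i_j=0$. Put
$$z_0(x)=\Delta,\qquad z_i(x)=\langle\pi^i,x^i\rangle\quad(1\le i\le T).$$
Let $A$ be the function with $A(0)=0$ and $A'(s)=\min\{(4s-1)_+,1\}$. It vanishes for $s\le1/4$ and equals $s-3/8$ for $s\ge1/2$.

Fix $\epsilon\in[0,1/V_S]$ and put $\eta=q/(1+q)-\varphi(1-\epsilon)$. We define $F(x)=x-M(x)$ as follows. The first component of $M$ is $\eta+\Omega(t)$. For a level $i$ in stage $p$, and with $\xi=x^i_j$,
$$
\begin{aligned}
M_{ij}(x)&=b_p+\Omega(\xi)+P_0(t,\xi)-\Lambda_pA\big(\xi-g_{ij}(x)\big),\\
g_{ij}(x)&=\sigma_{ij}\,\Psi_{w_p}\big(z_{i-1}(x),\,z_{i_p}(x)\big),\\
b_p&=\xi_0-\Omega(\xi_0)+\Lambda_p(\xi_0-3/8).
\end{aligned}\tag{3.6}
$$
Each level thus receives a signal from its predecessor. The last level of each stage controls the gates of the whole next stage.

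**Lemma 3.5.** *For every choice of the vectors $\pi^i$, we have $F'(0)=I$, $\|F(0)\|=\eta$, and $\|F'(x)-F'(x')\|\le\|x-x'\|^q$ on $\mathbb R^d$.*

*Proof.* The operator norm is the largest $\ell^1$ norm of a row, so the components may be treated separately. The Hölder bound for the first component is clear.

For $\nu=(i,j)$, write $g=g_{ij}$ and $Q(x)=-\Lambda_pA(x_\nu-g(x))$. The function $g$ does not depend on $x_\nu$. By Lemma 3.3, $|g|\le1/4$, $\|g'\|\le1$, and $g'$ is Lipschitz with constant $2/w_p$. Consequently:

- $Q=0$ and $Q'=0$ wherever $x_\nu=0$;
- $[Q']_\nu=-\Lambda_pA'(x_\nu-g)\,(1-\|g'\|)\le0$ everywhere;
- with $\delta=\|x-x'\|$,
$$\|Q'(x)-Q'(x')\|\le\Lambda_p\min\{4,\ 16\delta+2\delta/w_p\}\le18\Lambda_p(\delta/w_p)^q\le\tfrac13c_1\delta^q .$$

By these facts and Lemma 3.2, the function $P=P_0+Q$ satisfies the hypotheses of Lemma 3.1. This proves the Hölder bound. The same facts give $M'(0)=0$ and $M_{ij}(0)=b_p$.

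Since $\epsilon\le\Delta/2$, convexity gives $\varphi(1-\epsilon)\le\varphi(\xi_0)/2$. Therefore
$$0<b_p\le\frac q{1+q}-\varphi(\xi_0)+c_3\le\eta .$$
The first component of $M(0)$ equals $\eta$, so $\|F(0)\|=\eta$. $\square$

**Lemma 3.6.** *For every choice of the vectors $\pi^i$, the zero $x^*$ of $F$ in the closed unit ball satisfies $z_T(x^*)\ge1/V_S$.*

*Proof.* By Lemmas 3.5 and 2.3 this zero is unique, so it is enough to construct one. The first equation holds at $t=1-\epsilon$. Write $x^i_j=\xi_0+y$, and suppose that $|y|\le\Delta$ and $|g_{ij}|\le\Delta$. Then $U(t,x^i_j)=0$ and $x^i_j-g_{ij}\ge1/2$. By (3.6), the equation $F_{ij}=0$ becomes
$$\Theta(y)+\Lambda_p(y-\sigma_{ij}u_i)=0,\qquad u_i=\Psi_{w_p}(z_{i-1},z_{i_p}). \tag{3.7}$$

We solve these equations level by level. Assume that $1/V_p\le z_{i_p}\le\Delta$, which is true for $p=0$. Put
$$Z_l=(1+1/a_p)V_p+2C_1l/\Lambda_p .$$
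We claim that $1/Z_l\le z_{i_p+l}\le\Delta$ for $0\le l\le L_p$. This is clear for $l=0$.

Assume the claim for some $l<L_p$, and let $i=i_p+l+1$. Since $a_p\ge1$,
$$\frac1{Z_l}\le\frac1{(1+1/a_p)V_p}\le\frac1{V_p}-4w_p .$$
Lemma 3.3 therefore gives $1/Z_l\le u_i\le\Delta$. In particular $u_i\ge1/V_S\ge\epsilon$.

By (3.4) and the intermediate value theorem, (3.7) has a solution $y$ with sign $\sigma_{ij}$ and $0<|y|\le u_i$. It satisfies
$$\Lambda_p(u_i-|y|)=|\Theta(y)|\le2C_1|y|u_i .$$
Hence $1/|y|\le1/u_i+2C_1/\Lambda_p\le Z_{l+1}$.

To pass from the deviations $y=x^i_j-\xi_0$ to $z_i$, we use the normalization
$$\sum_j\pi^i_j=0, \tag{3.8}$$
which is imposed on all the vectors $\pi^i$ from now on; the present lemma is asserted for such vectors only. Under (3.8),
$$z_i=\sum_j\pi^i_j(x^i_j-\xi_0)=\sum_j|\pi^i_j|\,|x^i_j-\xi_0|\in[1/Z_{l+1},\Delta],$$
which proves the claim. Since $Z_{L_p}=V_{p+1}$, the induction continues through all the stages. The point constructed lies in the closed unit ball. $\square$

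### 3.3. Optimality theorem

**Theorem 3.1.** *For each $q\in(0,1)$ there is $c>0$ with the following property. Let $1\le J\le N$ and $h_q-c\,\mathcal E(N,J)^2\le h\le h_q$. There is a dimension $d\le19N^2J_0$ such that, for every $(N,J)$-algorithm on $\mathbb R^d$ with the maximum norm, some $G:\mathbb R^d\to\mathbb R^d$ satisfies (C1)–(C4) with $x_0=0$, $K=\beta=1$ and $\eta=h^{1/q}$, and*
$$\|\widehat x-x^*\|\ge c\,\mathcal E(N,J).$$

*Proof.* We have $q/(1+q)-h^{1/q}\le(h_q-h)/q$. By Lemma 3.4 and (2.2), this is at most $\varphi(1-1/V_S)$ if $c$ is small. Hence some $\epsilon\in[0,1/V_S]$ gives $\eta=h^{1/q}$. We take $G=F$ from (3.6) and choose the vectors $\pi^i$ while the algorithm runs.

Let $f$ be the number of vectors chosen so far, initially $0$. When the algorithm asks a question at a point $x$, define $f'$ as follows.

- For a function value, $f'=f+1$.
- For a derivative, $f'$ is the last level of the stage containing level $f+1$.

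For $f<i\le f'$, choose $\pi^i$ of $\ell^1$ norm one, satisfying (3.8) and orthogonal to the $i$-th block of every point queried so far, including $x$. There are at most $N+J<n$ linear conditions, so this is possible. All later vectors will also satisfy (3.8) and be orthogonal to the corresponding blocks of $x$. Thus $z_i(x)=0$ for every $i>f$.

The answer does not depend on the later choices. Indeed, the components at levels $i\le f'$ involve only $\pi^1,\dots,\pi^{f'}$. Let $i>f'$ belong to stage $p$. For a value query we have $i-1>f$, so $z_{i-1}(x)=0$ and $g_{ij}(x)=0$. For a derivative query we have $i_p\ge f'>f$, so $z_{i_p}(x)=0$. By Lemma 3.3(ii), both $g_{ij}(x)$ and $g_{ij}'(x)$ then vanish. We return this answer and replace $f$ by $f'$.

The counter $f$ never reaches $T$. To pass stage $p$, it needs either a derivative query or $L_p$ value queries, made while level $f+1$ lies in that stage. Each of the first $J_1$ stages has $N+1$ levels and so needs a derivative query. If $J_2=0$, this is more than the $J-1$ queries available. If $J_2>0$, at most $J_2-1$ derivative queries remain, and value queries alone pass at most $J_2$ further stages. Hence at most $2J_2-1$ of the last $2J_2$ stages are passed.

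When the algorithm returns $\widehat x$, choose the remaining vectors subject to the same conditions. Both $\pi^T$ and $-\pi^T$ are admissible, so we may also arrange that $z_T(\widehat x)\le0$. All the answers given are correct for the resulting $F$. By Lemmas 3.6 and 3.4,
$$\|\widehat x-x^*\|\ge z_T(x^*)-z_T(\widehat x)\ge1/V_S\ge c\,\mathcal E(N,J).\qquad\square$$

**Theorem 3.2.** *Fix $q\in(0,1)$, $K,\beta>0$ and $x_0\in C[0,1]$. Let $E(N,J)$ be the infimum, over all $(N,J)$-algorithms, of the supremum of $\|\widehat x-x^*\|$ over all $G:C[0,1]\to C[0,1]$ satisfying (C1)–(C4). Then, for all $1\le J\le N$,*
$$c\rho\,\mathcal E(N,J)\le E(N,J)\le C\rho\,\mathcal E(N,J),$$
*where $c,C>0$ depend only on $q$.*

*Proof.* The upper bound is Theorem 2.1. For the lower bound, the substitution $G(x)=(\rho/\beta)\widetilde G((x-x_0)/\rho)$ reduces the problem to $x_0=0$ and $K=\beta=1$.

Let $\mathcal R:C[0,1]\to\mathbb R^d$ be evaluation at $d$ equally spaced nodes including the endpoints. Let $\mathcal I:\mathbb R^d\to C[0,1]$ be piecewise linear interpolation at these nodes. Both maps have norm one, and $\mathcal R\mathcal I$ is the identity. For $M$ as in (3.6), the operator
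$$\widetilde G(x)=x-\mathcal I M(\mathcal Rx)$$
satisfies (C1)–(C4), and its zero in the closed unit ball is $\mathcal Ix^*$. Each query of $\widetilde G$ or $\widetilde G'$ can be answered by one query of $F$ or $F'$, respectively. Since $\|\mathcal R\widehat x-x^*\|\le\|\widehat x-\mathcal Ix^*\|$, Theorem 3.1 applies. $\square$

### 3.4. Examples

**Example 3.1.** Table 1 gives the exponent $a$ for which $E(N,J)$ has order $N^{-a}$, rounded to two decimals.

Table 1: Optimal exponents

| $q$ | $J=1$ | $J=2$ | $J=3$ | $J=J_0$ | $J=N$ |
|---|---|---|---|---|---|
| 0.25 | 1 | 1.25 | 1.31 | 1.33 | 1.67 |
| 0.50 | 1 | 1.50 | 1.75 | 2.00 | 3.00 |
| 0.70 | 1 | 1.70 | 2.19 | 3.33 | 5.67 |
| 0.85 | 1 | 1.85 | 2.57 | 6.67 | 12.33 |

Running (1.2) for $n$ steps uses $N=3n$ and $J=n$. Hence no error bound for (1.2) that is uniform under (C1)–(C4) can decrease faster than $n^{-(1+q)/(1-q)}$. The truncated iteration attains this rate in $C[0,1]$ with the same budget.

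**Example 3.2.** Suppose that, in $C[0,1]$, a derivative costs as much as $p\ge1$ function values and that the total budget is $W\ge p$. We always have $\mathcal E(N,J)\ge(NJ^q)^{-1/(1-q)}$. Theorem 3.2 therefore gives a worst-case error of at least
$$c\rho\,\big(p^q/W^{1+q}\big)^{1/(1-q)} .$$
Take $N=\lfloor W/2\rfloor$ and $J=\lfloor W/(2p)\rfloor$. Once $W$ is so large that $J\ge2J_0$, the truncated iteration attains this bound up to a factor depending only on $q$. After the first $J_0$ derivatives, its schedule keeps each derivative for a number of substeps comparable to $p$.

## 4. Conclusions

The trade-off between function values and derivatives has been determined for deterministic algorithms under the Hölder condition with $q\in(0,1)$ and the existence criterion $h\le h_q$. In $C[0,1]$ the optimal worst-case error is given by (1.3), up to constants, for every budget. In particular, $J$ derivatives give exactly the exponent $1+q+\dots+q^{J-1}$. In an arbitrary real Banach space, a shifted iteration attains the same error with a logarithmic factor more function values. We have not decided whether this factor is necessary. The lower bound does not cover randomized algorithms, Hilbert spaces or the Lipschitz case $q=1$.
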